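# A Cube-Root Law for Two-Period Protein Design with a Sparse First Round

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the two-period protein design problem of Nov and Wein, a designer screens $K_1$ variants, updates a Gaussian fitness model, and screens $K_2$ more. We ask how much the second round adds to the fitness of the single best-predicted variant. We let the protein length $n$ grow, with capacity $K=K_1+K_2$ proportional to $n$, negative drift, and positive residue and nonadditivity variances. The first round is assumed sparse: the numbers of mutations per variant and of variants per site are bounded, and each mutation used is also screened alone. When $K_1$ is of order $n$ and $K_2\to\infty$, screening the $K_2$ best-predicted variants adds an amount of order $\log K_2$. An optimal design adds an amount of order $n^{1/3}(\log K_2)^{2/3}$. We find both constants, and show that a simple randomization of nearly tied sites is asymptotically optimal. Consequently, the optimal size of the second round is of order $(K/\log K)^{1/3}$. We also find its constant when the first round follows the order proposed by Nov and Wein and $K\le199.5n$.

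**Key words:** protein design, directed evolution, library diversity, Gaussian maxima, stochastic optimization.

## 1. INTRODUCTION

A PROTEIN ENGINEERING CAMPAIGN OFTEN ENDS with a round of screening guided by a statistical model. Earlier measurements are used to predict the fitness of new sequences, some of these sequences are produced, and the best one is kept. It is common to fill this last round with the sequences that have the highest predictions (e.g., Wu *et al.*, 2019). The first of them is a natural choice. The others are useful only to the extent that they may turn out better than the first, and each consumes capacity that could have improved the predictions.

Nov and Wein (2005) formulated this situation as a two-period design problem on a random, nearly additive fitness landscape. They proposed to screen 1-mutants and then 2-mutants in the first period, and the $K_2$ sequences of highest conditional mean in the second. They conjectured that the latter strategy, which we call the *ranking rule*, is efficient. Their simulations indicated that most of the capacity should usually go to the first period. They did not determine the optimal second-period design, or how its size should grow with capacity.

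The benefit of diversity, when only the best of several candidates counts, is well known. Batra *et al.* (2012) exploit it in structured prediction, and Bergman *et al.* (2021) study the choice of two binary solutions under a Gaussian linear objective. Closest to our work are Brill *et al.* (2024), who draw betting-pool entries at random and observe that their entropy should rise with their number, and Drygala *et al.* (2024), who use random sampling to obtain constant-factor approximations for independent Bernoulli weights. These results do not settle the protein problem. There, a single variant is already optimal to leading order, and the allocation of capacity depends on the increments of a lower-order term.

In this paper, we compute that term for long proteins and sparse first-period designs whose size is proportional to the length $n$. Its order can be anticipated as follows. At each site, one residue has the best prediction and another is the runner-up. Using the runner-up at the $j$ most closely contested sites lowers the predicted fitness by about $j^2/n$ (for such scaling of near-optimal solutions, see Aldous and Percus [2003]). On the other hand, $K_2$ sequences that vary freely over these sites gain about $\sqrt{j\log K_2}$ from the prediction errors. The best trade-off has $j$ near $n^{2/3}$, and yields $n^{1/3}(\log K_2)^{2/3}$.

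We prove that this order is correct, identify the constant, and give a rule that attains it. The ranking rule gains only a multiple of $\log K_2$, so that for large $n$, two suitably chosen variants do better than the $n^2$ best-predicted ones. Our estimate is precise enough to measure the effect of doubling $K_2$, and it therefore shows that the optimal second round has size of order $(K/\log K)^{1/3}$.

Section 2 describes the model and its distribution after the first period. Section 3 treats the choice of the second-period design, and Section 4 the division of capacity between the periods. Section 5 discusses the scope of the results. The supporting estimates are proved in the Appendix.

## 2. MODELING FITNESS AFTER THE FIRST PERIOD

We recall the model in Section 2.1 and specify the first-period designs in Section 2.2. Section 2.3 collects the distributional facts used in the later sections.

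### 2.1. The model

At each of $n$ sites, label the wild-type residue by $0$ and the substitutions by $1,\dots,19$. A sequence $s$ is encoded by the indicator vector $x_s\in\{0,1\}^{19n}$ of its mutations. In the model of Nov and Wein (2005), the wild type $\hat s$ has fitness zero, and any other sequence has fitness

$$F_s=x_s^Tf+\epsilon_s. \tag{1}$$

The vector $f=(f_{ir})$ is normal, and each of its entries has mean $m$, the *drift*. Its covariance matrix $\Sigma_0$ is block diagonal, with one block $\sigma_R^2I+\sigma_S^2\mathbf 1\mathbf 1^T$ per site. The $\epsilon_s$ are centered normal variables of variance $\sigma_N^2$, independent of each other and of $f$. We assume throughout that $m<0$, $\sigma_R>0$, $\sigma_N>0$ and $\sigma_S\ge0$.

The designer screens a set $D_1$ of $K_1$ variants, observes $\mathbf F_1=(F_s,\ s\in D_1)$, and then chooses a set $D_2$. Writing $k$ for $K_2$, we define

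$$V(D_1,k)=\sup_{|D_2(\mathbf F_1)|\le k}E\Big[\max_{s\in D_1\cup D_2}F_s\Big]. \tag{2}$$

Allowing independent randomization in the choice of $D_2$ does not change this supremum.

### 2.2. Sparse first-period designs

Fix an integer $\Delta$. We call $D_1$ *sparse* if

- each of its variants has between $1$ and $\Delta$ mutations;
- each site is mutated in at most $\Delta$ of its variants;
- each mutation that occurs in it also occurs in it as a 1-mutant.

The first-period strategy of Nov and Wein takes 1-mutants and then 2-mutants, spread evenly over the sites. It therefore produces sparse designs whenever $K_1=O(n)$.

Unless stated otherwise, $D_1$ is sparse, $K_1\ge\delta n$ for a fixed $\delta>0$, and $1\le k\le n^2$. All limits are taken as $n\to\infty$, along arbitrary sequences of such $D_1$ and $k$. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line. We write $X\asymp Y$ when $cY\le X\le CY$. The letter $Z$ denotes a standard normal variable, with density $\varphi$ and tail function $\bar\Phi$.

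### 2.3. Distributional analysis

Let $a=E[f\mid\mathbf F_1]$ be the vector of predictions and $\xi=f-a$ the vector of errors, and set $a_{i0}=\xi_{i0}=0$. The vector $\xi$ is centered normal and independent of $\mathbf F_1$. Its covariance matrix $\Sigma$ satisfies

$$\Sigma^{-1}=\Sigma_0^{-1}+\sigma_N^{-2}\sum_{s\in D_1}x_sx_s^T. \tag{3}$$

We write $\|w\|^2=w^T\Sigma w$, and $|w|$ for the Euclidean norm.

Order the 20 residues at site $i$ by their predictions, breaking ties by label. Call the first the *leader*, $r_i$, and the second the *runner-up*, $r_i'$. Define

$$u_i=a_{ir_i},\qquad g_i=a_{ir_i}-a_{ir_i'},\qquad \zeta_i=\xi_{ir_i'}-\xi_{ir_i},$$

and let $g_i'$ be the gap between the first and third predictions. To *switch* site $i$ is to replace its leader by its runner-up. This changes $x_s$ by a vector $d_i$, and we put $\tau_i=\|d_i\|$, which is the conditional standard deviation of $\zeta_i$.

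The sequence $s^*$ made of all the leaders has the highest prediction, $U=\sum_iu_i$. The *loss* of a sequence is $\Lambda(s)=U-x_s^Ta$. Our baseline is

$$A=A(D_1)=E[U].$$

The gain over this baseline depends on the frequency of near ties. For $r\ne r'$, let $\tau_{irr'}^2=\operatorname{Var}(\xi_{ir}-\xi_{ir'})$, and define

$$\rho_{irr'}=\lim_{y\downarrow0}\frac{P(r_i=r,\ r_i'=r',\ g_i\le y)}{y},\qquad Q_j=\sum_{i=1}^n\sum_{r\ne r'}\rho_{irr'}\tau_{irr'}^j,\quad j=0,2,4. \tag{4}$$

The inner sum is over ordered pairs. The following four groups of facts are proved in Appendix A.

**Orders of magnitude.** The limits in (4) exist, and

$$cI\preceq\Sigma\preceq CI,\qquad A,\ Q_0,\ Q_2,\ Q_4\asymp n. \tag{5}$$

In particular, $\tau_i\asymp1$. For $y>0$ and $i\ne j$,

$$P(g_i\le y)\le Cy,\qquad P(g_i'\le y)\le Cy^2,\qquad P(g_i\le y,\ g_j\le y)\le Cy^2. \tag{6}$$

**Sums over near ties.** Fix a function $\psi\ge0$ such that $E[\psi(y,\tau,\tau Z)^2]\le Ce^{-cy}$ for $y\ge0$ and $\tau\asymp1$. For $0<t\le1$, the sum $S=\sum_i\psi(g_i/t,\tau_i,\zeta_i)$ satisfies

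$$E[S]=t\sum_i\sum_{r\ne r'}\rho_{irr'}\int_0^\infty E[\psi(y,\tau_{irr'},\tau_{irr'}Z)]\,dy+O(nt^2),\qquad\operatorname{Var}(S)=O(nt). \tag{7}$$

**Locality.** Let $\eta=(\log n)^{-2}$. There is a symmetric relation of being *neighbors*, under which each site has $n^{o(1)}$ neighbors, with the following property. If $T$ is a set of sites no two of which are neighbors, and $w_i$ is supported on the coordinates of site $i$, then

$$\Big\|\sum_{i\in T}w_i\Big\|^2=(1+O(\eta))\sum_{i\in T}\|w_i\|^2. \tag{8}$$

**One more first-period variant.** If $D_1$ and $D_1'$ are sparse designs of any size, and $D_1'$ is obtained by adding one variant to $D_1$, then

$$c\le A(D_1')-A(D_1)\le C,\qquad|Q_4(D_1')-Q_4(D_1)|\le C. \tag{9}$$

It is convenient to treat screened and unscreened sequences alike. Let $\tilde F_s=x_s^Tf+\tilde\epsilon_s$, where $\tilde\epsilon_s=\epsilon_s$ outside $D_1\cup\{\hat s\}$, and $\tilde\epsilon_s$ is a new independent noise term on that set. Appendix B shows that if $D_2$ always contains a sequence of loss at most $A/4$, then

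$$E\Big[\max_{s\in D_1\cup D_2}F_s\Big]=E\Big[\max_{s\in D_2}\tilde F_s\Big]+o(1). \tag{10}$$

Thus, screening $s^*$ alone yields $A+o(1)$. The same appendix gives a crude bound, valid for sparse designs of any size:

$$V(D_1,k)\le A(D_1)+C\sqrt{n\log n}. \tag{11}$$

## 3. THE SECOND-PERIOD DESIGN PROBLEM

In this section, $D_1$ and $k$ are given. We evaluate the ranking rule in Section 3.1 and introduce an alternative in Section 3.2. Section 3.3 bounds the fitness of the new rule from below, and Section 3.4 gives a matching upper bound for all rules.

### 3.1. The ranking rule

Let $V_{\rm rank}(D_1,k)$ be the expected best fitness when $D_2$ consists of the $k$ unscreened variants of highest conditional mean.

**Result 1.** *Let $D_1$ be sparse, with $K_1\ge\delta n$, and let $1\le k\le n^2$. Then $A-o(1)\le V_{\rm rank}(D_1,k)\le A+C\log k+o(1)$. If also $k\to\infty$, then*

$$V_{\rm rank}(D_1,k)=A+(1+o(1))\,\frac{\sqrt3}{\pi}\sqrt{\frac{Q_2}{Q_0}}\,\log k. \tag{12}$$

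To prove this, we may take $D_2$ to be the $k$ sequences of smallest loss, whether screened or not (see Appendix B). By (10), it then suffices to evaluate the mean of

$$X=\max_{s\in D_2}(\tilde F_s-\tilde F_{s^*})\ge0.$$

Put $R=\log k$. If a sequence differs from $s^*$ at $h$ sites, then restoring any nonempty subset of them lowers its loss, because almost surely all $g_i>0$. Hence $2^h\le k$ for every member of $D_2$. Given $\mathbf F_1$, the variable $X$ is therefore a maximum of $k$ normal variables with nonpositive means and variances at most $CR$. It follows that $E[X^2]\le CR^2$. This proves the first assertion, and reduces (12) to convergence in probability.

We first locate the largest loss $\ell$ in $D_2$. The computation is a version of the count of partitions into distinct parts (Hardy and Ramanujan, 1918), and uses the independent-parts device of Fristedt (1993). Define

$$\ell_0=\frac{3R^2}{\pi^2Q_0},\qquad t_0=\frac{2\ell_0}{R}.$$

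By (6), all $g_i'$ exceed $2\ell_0$ with probability tending to one. On that event, each sequence of loss at most $2\ell_0$ arises by switching a set $J$ of sites, and its loss is $g(J)=\sum_{i\in J}g_i$.

For fixed $\lambda>0$, let $t=\lambda t_0$, so that $t\to0$ and $nt\to\infty$. The functions $\log(1+e^{-y})$ and $y/(1+e^y)$ both have integral $\pi^2/12$ over $(0,\infty)$. By (7), both

$$\log\sum_Je^{-g(J)/t}=\sum_i\log(1+e^{-g_i/t})\qquad\text{and}\qquad\sum_i\frac{g_i/t}{1+e^{g_i/t}} \tag{13}$$

equal $(\lambda/2+o_P(1))R$. Taking $\lambda=1$, we see that at most $\exp\{(1-\varepsilon/2+o_P(1))R\}$ sets have $g(J)\le(1-\varepsilon)\ell_0$. This is fewer than $k$, so $\ell>(1-\varepsilon)\ell_0$ with probability tending to one.

Now take $\lambda>1$, and draw $J$ with probability proportional to $e^{-g(J)/t}$. The sites enter $J$ independently. The mean of $g(J)/t$ is the second sum in (13), and its variance is at most $\sum_i(g_i/t)^2e^{-g_i/t}=O_P(R)$. Thus, at least half of the probability is carried by sets with $g(J)/t=(\lambda/2+o_P(1))R$. Each such set has probability $\exp\{-(\lambda+o_P(1))R\}$, so there are more than $k$ of them. Their losses are $(\lambda^2+o_P(1))\ell_0$. Letting $\lambda\downarrow1$, we conclude that $\ell/\ell_0\to1$ in probability.

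Next, let $t=2\sqrt{\ell_0/Q_2}$. Since $\int_0^\infty E[(\tau Z-y)^+]\,dy=\tau^2/4$, (7) shows that every set $J$ represented in $D_2$ satisfies

$$\sum_{i\in J}\zeta_i\le\frac{\ell}{t}+\sum_i\Big(\zeta_i-\frac{g_i}{t}\Big)^+=(1+o_P(1))\sqrt{\ell_0Q_2}.$$

Conversely, fix $0<\lambda<1$ and let $J=\{i:\zeta_i>g_i/(\lambda t)\}$. We have

$$\int_0^\infty yP(\tau Z>y)\,dy=\frac{\tau^2}4,\qquad\int_0^\infty E[\tau Z;\ \tau Z>y]\,dy=\frac{\tau^2}2.$$

By (7), $g(J)=(\lambda^2+o_P(1))\ell_0$ and $\sum_{i\in J}\zeta_i=(\lambda+o_P(1))\sqrt{\ell_0Q_2}$. The first relation places this set in $D_2$ with probability tending to one.

The losses in $D_2$ are $o_P(1)$, and the largest noise term is $O_P(\sqrt R)$ in absolute value. Letting $\lambda\uparrow1$, we obtain $X/\sqrt{\ell_0Q_2}\to1$ in probability, which proves (12).

### 3.2. The ramp rule

Let $e_k$ be the expected maximum of $k$ independent standard normal variables. Classical extreme value theory gives, as $k\to\infty$,

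$$e_k^2=2\log k-\log\log k-\log4\pi+2\gamma+o(1), \tag{14}$$

where $\gamma$ is Euler's constant (see Appendix C). For $k\ge2$, define

$$\beta=\Big(\frac{12e_k^2}{Q_4}\Big)^{1/3},\qquad p_i=\Big(\frac12-\frac{g_i}{\beta\tau_i^2}\Big)^+. \tag{15}$$

The *ramp rule* draws $k$ sequences independently. Each is obtained from $s^*$ by switching every site $i$, independently, with probability $p_i$. A tied site is thus decided by a fair coin, and the switching probability falls linearly to zero as the gap widens. Independent sampling of this kind is the random coding idea of rate distortion theory (Cover and Thomas, 1991). The role of the linear ramp will appear in Section 3.4.

Define

$$G(D_1,k)=\frac34\Big(\frac{Q_4}{12}\Big)^{1/3}e_k^{4/3}=\frac{3e_k^2}{4\beta}.$$

**Result 2.** *Let $D_1$ be sparse, with $K_1\ge\delta n$, and let $2\le k\le n^2$. The expected best fitness under the ramp rule is at least $A+G(D_1,k)-o((n/\log k)^{1/3})$. If also $k\to\infty$, then*

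$$V(D_1,k)=A+G(D_1,k)+o\big((n/\log k)^{1/3}\big). \tag{16}$$

Note that $G\asymp n^{1/3}(\log k)^{2/3}$, and that the error term is $o(1/\beta)$. Even for $k=2$, the ramp rule gains at least $cn^{1/3}$, whereas by Result 1 the ranking rule gains $O(\log n)$ with $n^2$ variants.

Both halves of the proof use the same preliminaries. For $p=(1/2-y/\tau^2)^+$,

$$\int_0^\infty yp\,dy=\frac{\tau^4}{48},\qquad\int_0^\infty\tau^2p^2\,dy=\frac{\tau^4}{24},\qquad\int_0^\infty\tau^2p(1-p)\,dy=\frac{\tau^4}{12}.$$

Applying (7) with $t=\beta=n^{-1/3+o(1)}$ gives

$$E\Big[\sum_ig_ip_i\Big]=\frac{e_k^2}{4\beta}+O(\log n),\qquad E\Big[\frac\beta2\sum_i\tau_i^2p_i^2\Big]=\frac{e_k^2}{4\beta}+O(\log n), \tag{17}$$

$$E\Big|\sum_i\tau_i^2p_i(1-p_i)-\frac{e_k^2}{\beta^2}\Big|\le n^{1/3+o(1)}. \tag{18}$$

Let $H=\beta/\eta^2$, and call site $i$ *close* if $g_i\le H$. For large $n$, every site with $p_i>0$ is close. A close site is *regular* if $g_i'>H$ and none of its neighbors is close. Let $T$ be the set of regular sites, and $N$ the number of close sites that are not regular. Then (8) applies to $T$, and by (6),

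$$E[N]\le n^{1+o(1)}H^2=n^{1/3+o(1)}. \tag{19}$$

We shall also use that $\eta e_k^2\to0$.

### 3.3. A lower fitness bound

Let $s_1,\dots,s_k$ be drawn by the ramp rule, and let $y_{ji}$ indicate that site $i$ is switched in $s_j$. Each switch costs at most $C\beta$, so all losses are $o(n)$ and (10) applies. Put

$$\omega=\min_{j\ne l}\|x_{s_j}-x_{s_l}\|/\sqrt2.$$

We condition on $\mathbf F_1$ and on the draws, remove the noise terms by Jensen's inequality, and apply the Sudakov–Fernique inequality (Appendix C) to the variables $x_{s_j}^T\xi$. After averaging, we get

$$E\big[\max_j\tilde F_{s_j}\big]\ge A-E\big[\max_j\Lambda(s_j)\big]+e_kE[\omega]. \tag{20}$$

Given $\mathbf F_1$, each loss is a sum of $n$ independent terms in $[0,C\beta]$. Hoeffding's bound (Appendix C) and (17) yield

$$E\big[\max_j\Lambda(s_j)\big]\le\frac{e_k^2}{4\beta}+n^{1/6+o(1)}. \tag{21}$$

To bound $\omega$, let $v_{jl}=\frac12\sum_i\tau_i^2(y_{ji}-y_{li})^2$ and $v=e_k^2/\beta^2$. The conditional mean of $v_{jl}$ is the sum in (18), so Hoeffding's bound gives $E[\max_{j\ne l}|v_{jl}-v|]\le n^{1/2+o(1)}$. Separating the regular sites from the others and using (8), we have

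$$\frac{\|x_{s_j}-x_{s_l}\|}{\sqrt2}\ge(1-C\eta)\sqrt{v_{jl}}-C\sqrt N\ge(1-C\eta)\sqrt v-\frac{|v_{jl}-v|}{\sqrt v}-C\sqrt N.$$

Since $\sqrt v\ge cn^{1/3}$, it follows from (19) that $E[\omega]\ge(1-C\eta)e_k/\beta-n^{1/6+o(1)}$. Substituting this and (21) into (20), we obtain

$$E\big[\max_j\tilde F_{s_j}\big]\ge A+\frac{3e_k^2}{4\beta}-o(1/\beta),$$

which is the first assertion of Result 2.

### 3.4. An upper fitness bound

We now bound the fitness of all sequences simultaneously. We measure their prediction errors from the fractional point

$$\bar x=x_{s^*}+\sum_{i\in T}p_id_i.$$

For any sequence $s$, write

$$\tilde F_s=U+\bar x^T\xi-\Lambda(s)+\nu_sZ_s,\qquad\nu_s^2=\|x_s-\bar x\|^2+\sigma_N^2. \tag{22}$$

Given $\mathbf F_1$, the $Z_s$ are standard and jointly normal. The term $\bar x^T\xi$ is common to all sequences and has mean zero.

For $i\in T$, let $y_i$ indicate that $s$ carries the runner-up at site $i$. Let $j$ be the number of further sites at which $s$ differs from $s^*$. All but at most $N$ of these sites cost more than $H$ each, so

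$$\Lambda(s)\ge\sum_{i\in T}g_iy_i+H(j-N).$$

Also, $x_s-\bar x=w+w'$, where $w=\sum_{i\in T}(y_i-p_i)d_i$ and $|w'|^2\le2j$. The inequality $\|w+w'\|^2\le(1+\eta)\|w\|^2+(1+1/\eta)\|w'\|^2$, together with (5) and (8), gives

$$\nu_s^2\le(1+C\eta)\sum_{i\in T}\tau_i^2(y_i-p_i)^2+\frac{Cj}{\eta}+\sigma_N^2.$$

Put $h_i=\beta\tau_i^2/2$. For large $n$ we have $H\ge C\beta/\eta$, so the terms in $j$ can be dropped when the last two bounds are combined:

$$-\Lambda(s)+\frac\beta2\nu_s^2\le\sum_{i\in T}\big[-g_iy_i+(1+C\eta)h_i(y_i-p_i)^2\big]+HN+\frac\beta2\sigma_N^2. \tag{23}$$

The ramp is chosen so that

$$-g_iy+h_i(y-p_i)^2\le h_ip_i^2,\qquad y\in\{0,1\}.$$

Indeed, if $g_i\le h_i$, then $h_i(1-2p_i)=g_i$ and equality holds for both values of $y$. If $g_i>h_i$, then $p_i=0$ and the inequality is clear. In words, the variance gained by a switch never outweighs its loss.

Consequently, each bracket in (23) is at most $h_ip_i^2+C\eta\beta$. For large $n$, it is at most zero when $g_i>2h_i$. The right side of (23) is therefore bounded by

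$$b=\sum_ih_ip_i^2+C\eta\beta\,|\{i:g_i\le2h_i\}|+HN+\frac\beta2\sigma_N^2,$$

which does not depend on $s$. By (6), (17) and (19),

$$E[b]\le\frac{e_k^2}{4\beta}+C\eta n\beta^2+n^{o(1)}=\frac{e_k^2}{4\beta}+o(1/\beta). \tag{24}$$

Since $\nu_sZ_s\le\beta\nu_s^2/2+(Z_s^+)^2/(2\beta)$, equation (22) now gives, for every sequence,

$$\tilde F_s\le U+\bar x^T\xi+b+\frac{(Z_s^+)^2}{2\beta}. \tag{25}$$

Appendix C shows that jointly normal standard variables satisfy, uniformly in their correlations,

$$E\Big[\max_{j\le k}(Z_j^+)^2\Big]\le e_k^2+o(1)\qquad\text{as }k\to\infty. \tag{26}$$

Take any rule, and add $s^*$ to its design. This cannot lower its value, and it allows us to use (10). Apply (26) conditionally on $\mathbf F_1$, noting that $e_{k+1}^2=e_k^2+o(1)$. Then (24) and (25) bound the value of the rule by

$$A+\frac{e_k^2}{4\beta}+\frac{e_k^2}{2\beta}+o(1/\beta).$$

This completes the proof of Result 2.

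## 4. ALLOCATING CAPACITY BETWEEN THE PERIODS

We now fix $\kappa>0$, let $K=\lfloor\kappa n\rfloor$, and allow the designer to choose the split. We find the order of the optimal $K_2$ in Section 4.1, and its constant for a specific first-period strategy in Section 4.2.

### 4.1. The cube-root law

Suppose that $D_1$ is chosen from a nonempty family of sparse designs of size at most $K$. We call the family *graded* if, without leaving it, one can remove some variant from any nonempty member, and add some variant to any member of size less than $K$.

The initial segments of a list form a graded family, provided they are sparse. Another example, for large $n$, is the family of all sparse designs with at most $\bar p$ mutations per variant, where $2\le\bar p\le\Delta$ and $\Delta>2\bar p\kappa$. In such a design, at least half of the sites are mutated in fewer than $\Delta$ variants. We can add a missing 1-mutant at one of them or, if none is missing, a new 2-mutant at two of them. For removal, we delete multiple mutants before 1-mutants.

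**Result 3.** *Let $K=\lfloor\kappa n\rfloor$, let $D_1$ maximize $V(D_1,K-|D_1|)$ over a graded family of sparse designs, and put $K_2^*=K-|D_1|$. Then*

$$K_2^*\asymp(K/\log K)^{1/3}. \tag{27}$$

*If the designer is restricted to the ranking rule, the best $K_2$ remains bounded, and the best value falls short of the optimum over the same family by an amount of order $K^{1/3}(\log K)^{2/3}$.*

Write $k=K_2^*$. If $k\ge1$, the designer could add $k-1$ variants to $D_1$ and screen only $s^*$ in the second period. By (9) and (10), this yields at least $A(D_1)+c(k-1)-o(1)$. Comparison with (11) shows that $k\le C\sqrt{n\log n}$. Result 2 therefore applies, with $\delta=\kappa/2$, to $D_1$ and to all designs reached from it by $O(\sqrt{n\log n})$ additions or removals. By (9), for a given second-period size, such changes alter $G$ by only $o(1)$.

Next, $k\ge n^{1/4}$ for large $n$. Otherwise, $V(D_1,k)\le V(D_1,\lceil n^{1/4}\rceil)$. Enlarging the second period to $\lceil n^{1/3}\rceil$ would then lower $A$ by $O(n^{1/3})$, while

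$$G(D_1,\lceil n^{1/3}\rceil)-G(D_1,\lceil n^{1/4}\rceil)\ge cn^{1/3}(\log n)^{2/3}.$$

By (16), this would contradict optimality.

For fixed $\lambda>0$, add or remove variants to obtain a member $D_1^\lambda$ of the family that leaves capacity $\lfloor\lambda k\rfloor$. By (14), $e_{\lfloor\lambda k\rfloor}^2-e_k^2\to2\log\lambda$. Hence $G$ changes by $(\log\lambda+o(1))/\beta$, where $\beta$ is computed from $D_1$ and $k$. Optimality and (16) now give

$$A(D_1^\lambda)-A(D_1)+\frac{\log\lambda+o(1)}{\beta}\le0. \tag{28}$$

By (9), the choice $\lambda=2$ implies $k\ge c/\beta$, and the choice $\lambda=1/2$ implies $k\le C/\beta$. Since $\log k\asymp\log n$, this proves (27).

For the ranking rule, the first comparison above again gives $k\le C\sqrt{n\log n}$. Repeating it with Result 1 in place of (11) gives $c(k-1)\le C\log k+o(1)$ when $k\ge1$. So $k$ is bounded, and the value is at most $A+O(1)$ for the chosen design. Moving $\lceil n^{1/3}\rceil$ variants to the second period and using the ramp rule improves on this by at least $cn^{1/3}(\log n)^{2/3}$. Conversely, at the design that maximizes $V$, Results 1 and 2 show that the ranking rule loses at most $Cn^{1/3}(\log n)^{2/3}$. This proves Result 3.

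### 4.2. The constant for the covariance-minimizing order

Consider the list proposed by Nov and Wein (2005, Section 4.2 and Appendix F), with $n$ even. It begins with 19 passes over the sites, each adding one 1-mutant per site. It continues with 361 passes over the pairs of sites $(1,2),(3,4),\dots$, each adding the same 2-mutant to every pair. These passes contain $199.5n$ variants, which covers the capacities $10n$, $25n$ and $100n$ in their simulation study.

Fix $\kappa\le199.5$. The last $cn$ of the first $K$ variants then belong to a single pass. Different sites (or pairs) are independent and are treated identically, so each variant in this pass raises $A$ by the same amount $\alpha$. By (9), $\alpha>0$. For the same reason, $Q_4/K$, evaluated at the first $K$ variants, converges to a constant $q>0$. Both constants are determined by normal integrals involving at most two sites.

**Result 4.** *Let $n$ be even and $K=\lfloor\kappa n\rfloor$, with $0<\kappa\le199.5$. If $D_1$ is restricted to initial segments of this list, then*

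$$K_2^*=(1+o(1))\,\frac1{2\alpha}\Big(\frac{qK}{\log K}\Big)^{1/3}. \tag{29}$$

To see this, note that (28) becomes $\log\lambda\le(\lambda-1)\alpha\beta k+o(1)$. Every limit point $z$ of the bounded sequence $\alpha\beta k$ thus satisfies $\log\lambda\le(\lambda-1)z$ for all $\lambda>0$, which forces $z=1$. By (14) and (27), $e_k^2\sim\frac23\log K$. Hence $1/\beta\sim\frac12(qK/\log K)^{1/3}$, and (29) follows.

For example, let $\kappa\le1$, so that each site is mutated at most once. Put $\sigma^2=\sigma_S^2+\sigma_R^2$. The prediction of a screened mutation has mean $m$ and standard deviation $\sigma_a=\sigma^2/\sqrt{\sigma^2+\sigma_N^2}$. With $z=|m|/\sigma_a$, we obtain

$$\alpha=\sigma_a\big[\varphi(z)-z\bar\Phi(z)\big],\qquad q=\frac{2\varphi(z)}{\sigma_a}(\sigma^2-\sigma_a^2)^2.$$

Nov and Wein estimated $m=-1.35$, $\sigma^2=0.43$ and $\sigma_N^2=0.14$ for the antibody Vitaxin. For these values, the right side of (29) is about $29(K/\log K)^{1/3}$.

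## 5. CONCLUDING REMARKS

Our results support the observation of Nov and Wein that most capacity belongs in the first period. For sparse first-period designs, the optimal share of the second period tends to zero, although its size grows without bound. Their conjecture about the ranking rule holds to leading order, because $s^*$ alone achieves that order. However, the rule obtains a vanishing fraction of the gain available from the remaining variants. A designer who tunes $K_2$ with the ranking rule will therefore choose too small a second round, once the protein is long enough.

The results are asymptotic, and we make no claim about their accuracy for a protein with 30 sites. In the example of Section 4.2, the formula gives a small fraction of $K$ only when $K$ is in the thousands. The results also rely on the additivity in (1) for variants with many mutations, which real proteins satisfy only approximately.

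Two cases remain outside our analysis. For bounded $K_2$, Result 2 gives a lower bound but not the optimal constant. We have also excluded first-period designs that are not sparse, for which (5) and (8) may fail and the best allocation may be different.

## APPENDIX

### A. Distributional estimates

In this appendix, we prove (5)–(9). The assumption $K_1\ge\delta n$ is used only for the lower bounds on $A$ and $Q_j$.

**A.1. Covariance bounds.** The matrix $\sum_{s\in D_1}x_sx_s^T$ has nonnegative entries and row sums at most $\Delta^2$. Hence (3) gives $cI\preceq\Sigma\preceq CI$.

Call a mutation *tested* if it occurs in $D_1$. Let $M$ be the set of tested mutations, $M_i$ the set of tested residues at site $i$, and $\Gamma$ the covariance matrix of $a$ restricted to $M$. Let $\Sigma_M$ be the restriction of $\Sigma_0$ to $M$. Predictions based only on the 1-mutants would have covariance $\Sigma_M(\Sigma_M+\sigma_N^2I)^{-1}\Sigma_M$. Further observations can only increase the covariance of a conditional mean, so

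$$\frac{\sigma_R^4}{\sigma_R^2+\sigma_N^2}\,I\preceq\Gamma\preceq\Sigma_M\preceq CI. \tag{30}$$

**A.2. Near ties.** The effect of an untested mutation is conditionally independent of $\mathbf F_1$ given the tested effects at its site. Its prediction is therefore

$$a_{ir}=\lambda_i\bar a_i+(1-\lambda_i)m,\qquad\lambda_i=\frac{|M_i|\sigma_S^2}{|M_i|\sigma_S^2+\sigma_R^2}, \tag{31}$$

where $\bar a_i$ is the average tested prediction at the site (zero if $M_i$ is empty). Since $\bar a_i\le u_i$ and $u_i\ge0$, we get $a_{ir}\le u_i-y_0$, where $y_0=|m|\sigma_R^2/(19\sigma_S^2+\sigma_R^2)$. Gaps smaller than $y_0$ thus involve only residues in $M_i\cup\{0\}$.

For $y<y_0$, the first event in (6) requires some difference of predictions of such residues to lie in $[0,y]$. Each of the other two events requires this of two linearly independent differences. There are boundedly many choices, and by (30) the relevant densities are bounded. This proves (6), the case $y\ge y_0$ being trivial.

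Fix distinct $r,r'\in M_i\cup\{0\}$. The differences $a_{ij}-a_{ir'}$, for $j\in(M_i\cup\{0\})\setminus\{r'\}$, form an invertible linear image of the tested predictions at site $i$. Take their joint density, fix coordinate $r$ at $y$, and integrate the other coordinates over $(-\infty,0)$. Denote the result by $\rho_{irr'}(y)$. On $(0,y_0)$, this is the density of $g_i$ on the event $\{r_i=r,\ r_i'=r'\}$.

It is a positive, smooth function of $y$ and of the $i$th diagonal block of $\Gamma$. By (30), these arguments range over a compact convex set, so the function is Lipschitz and lies between $c$ and $C$. Hence $\rho_{irr'}=\rho_{irr'}(0)\asymp1$ for such pairs, while $\rho_{irr'}=0$ for all other pairs. At least $K_1/\Delta$ sites have a tested mutation, and so $Q_j\asymp n$. Each of these sites has $E[u_i]\asymp1$, and the others have $u_i=0$. Thus $A\asymp n$.

**A.3. Sums over near ties.** Given $\mathbf F_1$, the variable $\zeta_i$ is distributed as $\tau_iZ$. To obtain the mean in (7), integrate against $\rho_{irr'}(y)=\rho_{irr'}+O(y)$ over $(0,y_0)$, and rescale $y$ by $t$. The exponential bound on $\psi$ makes the error $O(t^2)$ per site, including the contribution of gaps above $y_0$.

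For the variance, let $S_i$ be the $i$th term of $S$. By (31), it is a function of the block $W_i$ consisting of the tested predictions and all the errors at site $i$. The normal vector $W=(W_i)$ has covariance between $cI$ and $CI$. Write it as $E[W]+B\mathbf Z$ with $\mathbf Z$ standard normal, and let $\mathcal H_i$ be the span of the rows of $B$ in block $i$. The covariance bounds imply

$$\Big|\sum_iv_i\Big|^2\le C\sum_i|v_i|^2,\qquad v_i\in\mathcal H_i. \tag{32}$$

The Hermite expansion (Janson, 1997) associates with $S_i$ symmetric tensors $T_{ij}\in\mathcal H_i^{\otimes j}$ such that

$$\operatorname{Cov}(S_i,S_l)=\sum_{j\ge1}j!\,\langle T_{ij},T_{lj}\rangle.$$

Fixing all indices of $T_{ij}$ except the first gives a vector in $\mathcal H_i$. Applying (32) to these vectors and summing, we obtain $\operatorname{Var}(S)\le C\sum_i\operatorname{Var}(S_i)$. Finally, $E[S_i^2]\le CE[e^{-cg_i/t}]\le Ct$ by (6).

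**A.4. Locality.** We use the standard polynomial approximation of the inverse of a sparse matrix (Demko *et al.*, 1984). Join two sites if some variant of $D_1$ mutates both. This graph has degree at most $\Delta^2$, and by (3), $\Sigma^{-1}$ couples only equal or joined sites. For a small constant $\theta>0$,

$$\Sigma=\theta\sum_{j\ge0}(I-\theta\Sigma^{-1})^j.$$

The terms with $j\le L$ do not couple sites at distance greater than $L$, and the remaining sum has operator norm at most $Ce^{-cL}$. Choose $L=O(\log\log n)$ so that this norm is at most $\eta$, and call distinct sites neighbors if their distance is at most $L$. Each site then has $n^{o(1)}$ neighbors. The cross terms in (8) total at most $2\eta\sum_i|w_i|^2$ in absolute value, which proves (8).

**A.5. One more first-period variant.** Screening one more variant $s$ changes the predictions to

$$a'=a+wZ,\qquad w=\frac{\Sigma x_s}{\sqrt{x_s^T\Sigma x_s+\sigma_N^2}},$$

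with $Z$ independent of $\mathbf F_1$. This is the update used in the knowledge-gradient method (Frazier *et al.*, 2009). We have $|w|\le C$ and $x_s^Tw\ge c$. Writing $u_i'$ for the new best prediction at site $i$,

$$A(D_1')-A(D_1)=\sum_iE[u_i'-a'_{ir_i}],\qquad0\le u_i'-a'_{ir_i}\le(2|w_i||Z|-g_i)^+,$$

where $w_i$ is the $i$th block of $w$. By (6), the $i$th expectation is at most $C|w_i|^2$. This gives the upper bound on the increment of $A$.

For the lower bound, some mutation $(i,r)$ of $s$ has $w_{ir}\ge c$. By (30) and (31), with probability at least $c$, all 19 mutant predictions at that site lie in $[2m,m/2]$, so that $r_i=0$. Independently, with probability at least $c$, we have $w_{ir}Z\ge1+2|m|$. When both events occur, $u_i'-a'_{ir_i}\ge1$.

Finally, the $i$th diagonal blocks of $\operatorname{Cov}(a)$ and $\Sigma$ change by $w_iw_i^T$ and $-w_iw_i^T$. If $M_i$ is unchanged, the Lipschitz property in Section A.2 shows that the contribution of site $i$ to $Q_4$ changes by $O(|w_i|^2)$. The set $M_i$ changes at no more than one site, whose contribution is bounded. This completes the proof of (9).

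### B. Previously screened sequences

Let $B$ be the largest of the values $|F_s|$ and $|\tilde F_s|$ over $s\in D_1\cup\{\hat s\}$. These are $O(n)$ normal variables with bounded means and variances.

Suppose that $s'\in D_2$ has loss at most $A/4$. The two maxima in (10) agree when $\tilde F_{s'}>B$, and they always differ by at most $2B+|\tilde F_{s'}|$, whose second moment is $O(n^2)$. The event $\tilde F_{s'}\le B$ requires at least one of

$$U\le3A/4,\qquad x_{s'}^T\xi+\tilde\epsilon_{s'}\le-A/4,\qquad B\ge A/4.$$

Each has probability at most $Ce^{-cn}$. For the first, $U$ is a $C\sqrt n$-Lipschitz function of a standard normal vector (see Appendix C). For the second, the variable is conditionally centered normal with variance $O(n)$. For the third, we use a union bound. The Cauchy–Schwarz inequality now proves (10).

For (11), the best fitness is at most $B+U+\max_{s\in D_2}|x_s^T\xi+\tilde\epsilon_s|$. The first and last terms have mean $O(\sqrt{n\log n})$.

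It remains to justify the change made to the ranking rule in Section 3.1. The $k$ sequences of smallest loss include a member of $D_1\cup\{\hat s\}$ only if $s^*$ has at most $\Delta+\log_2k$ mutations. For large $n$, this requires $U\le3A/4$ or $\max_{i,r}|a_{ir}|\ge\sqrt n$, and so has probability at most $Ce^{-cn}$. Under either version of the rule, the best fitness has second moment $O(n^2)$. Their values therefore differ by $o(1)$.

### C. Inequalities for maxima

We use the following standard facts; see Adler (1990) and Boucheron *et al.* (2013).

- *Sudakov–Fernique.* If $X_1,\dots,X_k$ are centered and jointly normal, with $E[(X_j-X_l)^2]\ge2\omega^2$ for $j\ne l$, then $E[\max_jX_j]\ge\omega e_k$.
- *Hoeffding.* If each of $X_1,\dots,X_k$ is a sum of $n$ independent variables with values in $[0,h]$, then $E[\max_j|X_j-E X_j|]\le h\sqrt{(n/2)\log(2k)}$.
- *Gaussian concentration.* An $L$-Lipschitz function of a standard normal vector falls below its mean by $y$ or more with probability at most $e^{-y^2/(2L^2)}$.

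Also, if $k\bar\Phi(z_k)=1$, then $e_k=z_k+(\gamma+o(1))/z_k$ (Leadbetter *et al.*, 1983, Theorem 1.5.3; Pickands, 1968). Thus $e_k^2=z_k^2+2\gamma+o(1)$, which gives (14).

We now prove (26). This bound is an asymptotic relative of the simplex mean width problem (Kabluchko *et al.*, 2015), and it also follows from the exact comparison theorem of Mulgund (2026). We claim no novelty for it, and give a short direct proof to keep the paper self-contained.

Consider any sequence of correlation matrices $(r_{jl})$. Fix $x\in\mathbb R$ and let $z=\sqrt{z_k^2+2x}$, so that $k\bar\Phi(z)$ and $k\varphi(z)/z$ both tend to $e^{-x}$. Let $Z_1',\dots,Z_k'$ be standard normal variables, independent of each other and of the $Z_j$, and define

$$\Pi(t)=P\Big(\max_j\big(\sqrt t\,Z_j+\sqrt{1-t}\,Z_j'\big)\le z\Big),\qquad0\le t\le1.$$

This function is continuous. By the identity of Plackett (1954), for $0<t<1$,

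$$\Pi'(t)=\sum_{j<l}r_{jl}\,\frac{\exp\{-z^2/(1+tr_{jl})\}}{2\pi\sqrt{1-t^2r_{jl}^2}}\,q_{jl}(t),$$

where each $q_{jl}(t)$ is a conditional probability. A term with $r_{jl}=r<0$ has absolute value at most

$$\frac{\varphi(z)^2\,|r|e^{-t|r|z^2}}{\sqrt{1-t}}\le\frac{\varphi(z)^2}{tz^2\sqrt{1-t}}.$$

Integrating, we obtain for $1/2\le t<1$

$$\Pi(1)\ge\Pi(t)-2\big(k\varphi(z)/z\big)^2\sqrt{1-t}. \tag{33}$$

Fix such a $t$, and let $\theta_j=\bar\Phi\big((z-\sqrt t\,Z_j)/\sqrt{1-t}\big)$. Then $\Pi(t)=E[\prod_j(1-\theta_j)]$ and $E[\sum_j\theta_j]=k\bar\Phi(z)$. With probability tending to one, all $Z_j\le z+1$, and on that event $\max_j\theta_j=o(1)$ uniformly. Jensen's inequality gives

$$\Pi(t)\ge E\Big[\exp\Big\{-(1+o(1))\sum_j\theta_j\Big\}\Big]-o(1)\ge\exp\{-e^{-x}\}-o(1).$$

Let $Y=\frac12\big(\max_j(Z_j^+)^2-z_k^2\big)$. Letting $k\to\infty$ and then $t\uparrow1$ in (33), we find

$$\limsup_kP(Y>x)\le1-\exp\{-e^{-x}\}.$$

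For $x\ge0$, we also have $P(Y>x)\le k\bar\Phi(z)\le e^{-x}$. We may therefore pass to the limit in $E[Y]\le-L+\int_{-L}^\infty P(Y>x)\,dx$, and then let $L\to\infty$. This shows that $\limsup_kE[Y]$ is at most $\gamma$, the mean of the Gumbel distribution, which is (26).
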